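# Dynamic Pricing of Short Life-Cycle Products without Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many retailers fix their markdowns before the season opens, without knowing how popular the product will be. We ask how much they can lose by never reacting to sales. In our model a fixed inventory is sold over a finite season, customers arrive at a constant but unknown Poisson rate, and the distribution of reservation prices is known. For exponential reservation prices, we give an explicit markdown calendar that earns at least 67.67% of the expected revenue under perfect information, for every inventory level and every prior with finite mean. This constant cannot be improved over that class, even if the calendar is tailored to the instance and compared only with the optimal learning policy. We determine the corresponding constant for every regular reservation price distribution, characterize when it is positive, and show that the exponential distribution is worst among those with a nondecreasing hazard rate. In the exponential case, the same calendar keeps its guarantee in every symmetric pure-strategy equilibrium when all customers can wait at no cost but cannot see the remaining stock.

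*Keywords:* Dynamic Pricing, Learning, Markdowns, Revenue Management, Strategic Customers.

# 1 Introduction

A retailer who launches a fashion item does not know whether it will be a hit. One response is to watch sales, revise the forecast, and adjust the price. Another is to print a calendar of markdowns in advance and follow it until the stock runs out. The second response is easier to implement, and it is the only one available when prices must be agreed before the season.

Aviv and Pazgal (2005) study the first response in a model with an unknown arrival rate and exponential reservation prices. They compare the optimal policy with a certainty-equivalent heuristic, a fixed price, and a naive policy that treats the initial forecast as exact. The last two perform poorly under high uncertainty, and the authors conclude that the seller needs to learn. Their comparison leaves out the seller who acknowledges the uncertainty and varies the price, but never looks at sales. In this paper we determine how far behind that seller can fall.

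A calendar has a built-in defense against uncertainty. A popular product sells out early, while the price is high, and an unpopular one survives until the discounts. The average transaction price therefore responds to the market even though the posted prices do not.

This defense turns out to be strong. Let the season be $[0,1]$, let reservation prices be exponential with mean one, and let $\beta\approx0.47767$ be the positive root of $\beta^2e^{1+\beta}=1$. Consider the calendar

$$
p^\circ(s)=1+\frac1\beta\max\Big\{\ln\frac{s_0}{s},\,0\Big\},\qquad s_0=\beta(1+\beta)\approx0.706. \tag{1}
$$

It uses no forecast and does not depend on the inventory. We show that it always earns at least the fraction

$$c^\circ=\frac1{1+\beta}\approx0.6767$$

of the expected revenue of a seller who knows the arrival rate and prices optimally. Reacting to sales can therefore add at most the fraction $\beta$, about 47.8%, to the revenue of the best calendar. With large inventories and suitable finitely supported priors, it adds arbitrarily nearly that much.

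The analysis extends beyond exponential demand. For every regular reservation price distribution, a single integral determines the exact worst-case ratio. The ratio is at least $c^\circ$ when the hazard rate is nondecreasing, and it is zero for Pareto distributions.

An announced calendar also invites customers to wait for discounts. We show that (1) keeps its guarantee in every symmetric pure-strategy equilibrium among fully patient customers who do not observe the stock.

We describe the model in §2 and compute the best calendar for a given prior in §3. Section 4 contains the main results. Other pricing schemes are examined in §5 and waiting customers in §6. We summarize in §7. Proofs are in the appendix.

## 1.1 Relevant Literature

Guarantees for prices fixed in advance are well understood when demand is known. Gallego and van Ryzin (1994) show that a single price is asymptotically optimal. Dütting et al. (2016) find tight gaps between static and dynamic prices for a known number of buyers. The work closest to our question is Ma et al. (2021), whose calendars earn $1-1/e$ of a linear programming bound under stationary demand and $1/2$ under nonstationary demand. Their demands are independent across periods and have known distributions, so there is nothing to learn. With an unknown arrival rate, demands are dependent, and the gap need not vanish as inventory grows.

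For an unknown arrival rate, Araman and Caldentey (2009) and Farias and Van Roy (2010) study Bayesian policies over an infinite discounted horizon. The latter prove a guarantee of one third for Gamma priors and exponential reservation prices. Chen and Farias (2013) obtain constant guarantees for a class of random market-size processes. All of these policies react to sales. So do the policies of Besbes and Zeevi (2009), whose idea of exploring briefly and then committing we use in our tightness proof. That markdowns can express learning about a single unit goes back to Lazear (1986).

Our construction uses the equalization principle of competitive analysis; see Ball and Queyranne (2009) and Eren and Maglaras (2010). Their guarantees deteriorate with the range of possible prices, whereas ours need no bound on prices or on the arrival rate. We also use the marginal revenue view of optimal auctions (Myerson 1981, Bulow and Roberts 1989).

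Waiting customers are studied by Aviv and Pazgal (2008) and Chen et al. (2019) with known arrival rates. Gershkov et al. (2018) design mechanisms that learn an unknown arrival process. We are not aware of an earlier determination of the worst-case gap between calendars and learning policies when the arrival rate is unknown.

# 2 The Model

A store has $q\ge1$ units and cannot replenish. We measure time so that the season is $[0,1]$. Customers arrive according to a Poisson process with rate $\Lambda$. A *prior* is any distribution of $\Lambda$ on $(0,\infty)$ with finite mean $R$. Customers have independent reservation prices $v$, and $\alpha(p)=\Pr(v\ge p)$ is known. Until §6, a customer either buys on arrival or leaves.

A *policy* may use the history of prices and sales. A *calendar* is a measurable price path $p(s)$ chosen in advance, and a *markdown calendar* is a nonincreasing one. Let $J^C$ and $J^*$ be the suprema of expected revenue over calendars and over policies. Let $V$ be the optimal expected revenue when $\Lambda$ is revealed at time zero. Then

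$$J^C\le J^*\le V.$$

For a given prior, randomizing over calendars cannot improve on $J^C$. The model of Aviv and Pazgal (2005) is the case $\alpha(p)=e^{-p}$ with a Gamma prior of shape $m$ and rate $\theta=m/R$.

## 2.1 Reservation prices

We assume that $v\ge0$ has finite mean and a continuous distribution whose support is an interval. For $x\in(0,1]$, let $P(x)$ be the largest price with purchase probability $x$. We assume throughout that $\alpha$ is *regular*, meaning that $xP(x)$ is concave. This holds whenever the hazard rate is nondecreasing, that is, whenever $-\ln\alpha$ is convex.

Let $x^*$ be the smallest maximizer of $xP(x)$, and put $p^*=P(x^*)$ and $r^*=x^*p^*$. Define $r(0)=0$ and

$$
r(x)=\begin{cases}xP(x),&0<x\le x^*,\\ r^*,&x\ge x^*,\end{cases}
\qquad
\varphi(p)=\begin{cases}p/r^*,&0\le p\le p^*,\\ 1/\alpha(p),&p\ge p^*,\end{cases}
$$

with $1/0=\infty$. The function $r$ is continuous, concave and nondecreasing. We write $r'$ for its right derivative. In the exponential case, $p^*=1$, $x^*=r^*=1/e$, and $r(x)=x\ln(1/x)$ for $x\le1/e$.

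## 2.2 Calendars and exposure

The *exposure* accumulated by time $s$ is $x(s)=\int_0^s\alpha(p(u))\,du$. The *profile* $g(x)$ of a calendar is the price it charges as exposure passes $x$, with $g(x)=0$ for $x\ge x(1)$. Put $G(x)=\int_0^xg$.

Let $S$ be a Gamma variable with shape $q$ and rate one, independent of $\Lambda$. The exposure needed to sell out is distributed as $S/\Lambda$. Define

$$w(x)=E\big[\Lambda\,\mathbf 1\{S/\Lambda>x\}\big].$$

This function is continuous and positive, and it decreases strictly from $R$ to zero.

**Lemma 1** *(i) A calendar with profile $g$ has expected revenue*

$$E[\Lambda\,G(S/\Lambda)]=\int_0^\infty w(x)g(x)\,dx. \tag{2}$$

*(ii) The revenue under perfect information satisfies*

$$V\le U\doteq E[\Lambda\,r(S/\Lambda)]=\int_0^\infty w(x)r'(x)\,dx. \tag{3}$$

The bound $U$ is Myerson's formula for the revenue of an optimal $q$-unit auction among all the customers of the season. Indeed, $r'(x)$ is the positive part of the virtual value at quantile $x$, and $w(x)\,dx$ is the expected number of customers at that quantile who rank among the top $q$.

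High prices generate exposure slowly, so the length of the season restricts the profile.

**Lemma 2** *The function $\varphi$ is convex and nondecreasing, and the profile of every calendar satisfies*

$$\int_0^\infty\varphi(g(x))\,dx\le1. \tag{4}$$

*Conversely, if a nonincreasing function $f\ge0$ satisfies $\int_0^\infty\varphi(f)\le1$, then some markdown calendar has $G(x)\ge\int_0^xf$ for all $x$.*

# 3 Optimal Calendars

By the two lemmas, choosing a calendar amounts to maximizing a linear function under one convex constraint. The exponential case has an explicit solution at every inventory level.

**Proposition 3** *Let $\alpha(p)=e^{-p}$ and $W(x)=\int_0^xw$. Let $\bar x$ be the unique root of $w(x)=eW(x)$, and put $n=W(\bar x)$. An optimal calendar and its revenue are*

$$p(s)=\ln\frac{w\big(W^{-1}(ns)\big)}{n},\qquad J^C=\int_0^{\bar x}w(x)\ln\frac{w(x)}{n}\,dx.$$

Since $W(x)$ is the expected number of units sold by exposure $x$, this calendar spreads expected sales evenly over the season. It ends at the price $p^*=1$.

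With one unit, every policy is a possibly randomized calendar, because nothing is observed before the only sale. Hence $J^C=J^*$ when $q=1$. For a Gamma prior and $\rho=1+\bar x/\theta$, the equation for $\bar x$ then becomes $\rho^{m+1}-\rho=R/e$, and the opening price is $\ln(R+e\rho)$. This recovers the single-unit formula of Aviv and Pazgal (2005, footnote 8). For $q\ge2$, sales carry information that a calendar cannot use.

# 4 The Value of Learning

Comparing (2) with (3) suggests how to dispense with the prior. If $G\ge cr$ everywhere, the calendar earns at least $cU$, whatever $q$ and $\Lambda$ are. The natural way to achieve this is to charge the fraction $c$ of marginal revenue. The time this requires is

$$\mathcal T(c)=\int_0^{x^*}\varphi\big(c\,r'(x)\big)\,dx.$$

The largest fraction that fits into the season is

$$c_\alpha=\sup\{c\ge0:\mathcal T(c)\le1\}. \tag{5}$$

Since $\varphi(p)\ge p/r^*$, we have $\mathcal T(c)\ge c$, and so $c_\alpha\le1$.

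**Theorem 4** *Let $\alpha$ be regular.*

*(i) There is a markdown calendar, depending only on $\alpha$, that earns at least $c_\alpha U$ for every $q$ and every prior.*

*(ii) Taking infima over all $q$ and all priors,*

$$\inf\frac{J^C}{J^*}=\inf\frac{J^C}{V}=c_\alpha.$$

In the worst case, then, knowing the prior and the inventory does not help the designer of the calendar.

The gap between $J^C$ and $J^*$ combines two advantages of a policy: it learns $\Lambda$, and it corrects for random fluctuations in stock. The proof of part (ii) shows that learning alone produces the worst case. The policy used there looks at sales once and changes its price once.

**Theorem 5** *If the hazard rate is nondecreasing, then $c_\alpha\ge c^\circ$. For $\alpha(p)=e^{-p}$, equality holds, and the calendar in Theorem 4(i) can be taken to be $p^\circ$ of (1).*

The calendar $p^\circ$ charges about 5.09 after a tenth of the season, 3.17 after a quarter, and 1.72 at the midpoint. It charges $p^*=1$ during roughly the last 29% of the season.

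Heavier tails can destroy the guarantee. The next result says exactly when.

**Proposition 6** *Let $\alpha$ be regular. Then $c_\alpha>0$ if and only if*

$$E\big[1/\alpha(\varepsilon v)\big]<\infty\quad\text{for some }\varepsilon>0. \tag{6}$$

*Moreover, taking the infimum over all $q$ and all priors,*

$$c_\alpha\le\inf\frac{J^*}{V}\le\frac{e}{e-1}\,c_\alpha.$$

Condition (6) fails for $\alpha(p)=\min\{1,p^{-k}\}$ with any $k>1$. Under such demand, learning can multiply revenue by an arbitrarily large factor. The second part shows that optimal learning secures a fixed positive share of $V$ on all instances exactly when a calendar does.

# 5 Additional Pricing Schemes

Let $\alpha(p)=e^{-p}$. We return to the three schemes of Aviv and Pazgal (2005). Let $J^{FP}$ be the revenue of the best fixed price. Let $J^{CE}$ and $J^N$ be the revenues from charging the full-information price with $\Lambda$ replaced by its posterior mean and by its prior mean, respectively. Let $J^\circ$ be the revenue of $p^\circ$.

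**Proposition 7** *Let $\alpha(p)=e^{-p}$ and $q=1$.*

*(i) For Gamma priors with a fixed mean $R$, both $J^{CE}/J^\circ$ and $J^N/J^\circ$ tend to zero as $m\to0$.*

*(ii) The infimum of $J^{FP}/J^\circ$ over all priors is zero.*

Thus none of the three schemes has a positive guarantee over all priors. Part (i) concerns far greater uncertainty than Aviv and Pazgal examine numerically, so it does not conflict with their findings. It shows that a policy that updates its forecast can still be much worse than a calendar that has no forecast.

# 6 Customers Who Wait

We keep $\alpha(p)=e^{-p}$ and suppose that the seller announces $p^\circ$. A customer's *type* $(t,v)$ consists of her arrival time and her reservation price. Types have distribution $d\nu=e^{-v}\,dt\,dv$ on $(0,1)\times[0,\infty)$.

Each customer chooses a time $s\in[t,1]$ at which to request a unit, or makes no request. Requests are filled in order while stock lasts, with ties broken at random. Her payoff is $v-p^\circ(s)$ if she is served, and zero otherwise. She knows $q$ and the prior, but does not observe other customers or the remaining stock.

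From the viewpoint of a customer who is present, the other customers form a mixed Poisson process whose prior is reweighted by $\Lambda/R$. An *equilibrium* is a measurable rule $\sigma(t,v)$ that is optimal for every type when all other customers follow it. It is thus symmetric and in pure strategies.

**Theorem 8** *In this model, for every $q$ and every prior, $p^\circ$ earns at least $c^\circ U\ge c^\circ V$ in every equilibrium. An equilibrium exists for every Gamma prior.*

Waiting lets customers pay less, but it also sorts them, since those with high reservation prices request first. The proof shows that this sorting is enough to preserve the guarantee.

# 7 Summary

We determined the worst-case cost of fixing prices in advance when the arrival rate is constant but unknown. For regular reservation prices, the best calendar retains at least the fraction $c_\alpha$ of the optimal learning revenue, and this bound is tight. A single calendar achieves it even against perfect information. Under a nondecreasing hazard rate the fraction is at least 67.67%, and the exponential distribution is the extreme case.

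Two limitations should be noted. Our extremal priors are finitely supported, and we have not determined the worst case within the Gamma family, where the guarantee holds but may not be tight. Also, Theorem 8 does not cover discounting, visible inventory, or a mixture of patient and impatient customers.

## Appendix: Proofs of Theorems and Propositions

**Proof of Lemma 1.** (i) Given $\Lambda=\lambda$, the number of customers willing to buy by time $s$ is Poisson with mean $\lambda x(s)$. Stock therefore remains with probability $\Pr(S>\lambda x(s))$. Averaging over $\Lambda$, the expected revenue is

$$\int_0^1p(s)\,\alpha(p(s))\,w(x(s))\,ds.$$

The substitution $dx=\alpha(p(s))\,ds$ and Tonelli's theorem give (2).

(ii) Fix $\Lambda=\lambda$ and any policy. Let $a_s$ be its purchase probability, set to zero after stockout, and let $X_s=\int_0^sa_u\,du$. Since $p\alpha(p)\le r(\alpha(p))$, Jensen's inequality bounds the expected revenue by

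$$\lambda E\int_0^1r(a_s)\,ds\le\lambda E[r(X_1)].$$

A counting process with continuous compensator $A_s$ can be written, on a possibly enlarged probability space, as $\Pi(A_s)$ for a unit-rate Poisson process $\Pi$. This is the random time change theorem; see Brémaud (1981). Here $A_s=\lambda X_s$. Exposure stops at the $q$-th sale, so $\lambda X_1$ is at most the $q$-th jump time of $\Pi$, which has the law of $S$. As $r$ is nondecreasing, revenue is at most $\lambda E[r(S/\lambda)]$. Averaging over $\Lambda$ gives (3). ■

**Proof of Lemma 2.** Monotonicity is clear. For $z>0$, we have $\varphi(p)\le z$ if and only if $p\le z\,r(1/z)$. The function $z\,r(1/z)$ is concave because $r$ is, so $\varphi$ is convex. Also $\varphi\le1/\alpha$, since $p\alpha(p)\le r^*$. Hence

$$\int_0^\infty\varphi(g(x))\,dx=\int_{\{s:\,\alpha(p(s))>0\}}\varphi(p(s))\,\alpha(p(s))\,ds\le1.$$

For the converse, put $s(u)=\int_0^u\varphi(f)$. Post the price $\max\{f(u),p^*\}$ at time $s(u)$ while $f(u)>0$, and post $p^*$ during any remaining time. By time $s(u)$, the exposure is $\int_0^u\min\{1,f/p^*\}\le u$. The integral of $p\alpha(p)$ up to that time is

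$$\int_0^u\max\{f,p^*\}\min\{1,f/p^*\}=\int_0^uf.$$

Since $G$ is nondecreasing, $G(u)\ge\int_0^uf$. ■

**Proof of Proposition 3.** The root is unique because $w$ decreases to zero and $W$ increases from zero. Let $g^*(x)=\ln(w(x)/n)$ for $x<\bar x$, and $g^*(x)=0$ otherwise.

Here $\varphi'(p)=e^{\max\{p,1\}}$, and $w(x)\ge en$ exactly when $x\le\bar x$. Therefore $g^*(x)$ maximizes $w(x)p-n\varphi(p)$ over $p\ge0$. Moreover, $\int\varphi(g^*)=W(\bar x)/n=1$. Integrating the pointwise inequality shows that $\int wg\le\int wg^*$ for every $g$ satisfying (4).

The calendar with profile $g^*$ reaches exposure $x$ at time $\int_0^xe^{g^*}=W(x)/n$, which gives the stated formula. ■

**Proof of Theorem 4.** (i) Monotone convergence gives $\mathcal T(c_\alpha)\le1$. Lemma 2 with $f=c_\alpha r'$ yields a markdown calendar with $G\ge c_\alpha r$. Now apply Lemma 1.

(ii) By (i), $c_\alpha\le J^C/V\le J^C/J^*\le1$. It suffices to show that $\inf J^C/J^*\le c$ for every $c\in(c_\alpha,1)$. Fix such a $c$, so that $\mathcal T(c)>1$.

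*Step 1: a separating inequality.* For a uniform partition $0=x_0<\dots<x_k=x^*$, let

$$b_i=c\,\frac{r(x_i)-r(x_{i-1})}{x_i-x_{i-1}}.$$

As $k\to\infty$, these slopes converge almost everywhere to $cr'$. By Fatou's lemma we can fix $k$ with

$$\sum_i\varphi(b_i)(x_i-x_{i-1})>1.$$

The $b_i$ are positive and nonincreasing, and $b_1<P(x_1)$. Thus $\varphi$ is finite near each $b_i$. Its right derivatives $d_i=\varphi'(b_i)$ satisfy $d_1\ge\dots\ge d_k>0$. Put $d_{k+1}=0$.

Let $g\ge0$ be any function satisfying (4), and let $G(x)=\int_0^xg$. Integrate the inequality $\varphi(g)\ge\varphi(b_i)+d_i(g-b_i)$ over $(x_{i-1},x_i)$ and sum over $i$. Summation by parts gives

$$\sum_i(d_i-d_{i+1})\,G(x_i)\le c\sum_i(d_i-d_{i+1})\,r(x_i). \tag{7}$$

*Step 2: calendars.* Let $\Lambda=q/x_i$ with probability $\pi_i$ proportional to $x_i(d_i-d_{i+1})$. Put $B=\sum_i\pi_iP(x_i)$, which is positive and independent of $q$.

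Replacing a calendar's profile by its nonincreasing rearrangement preserves (4). It also replaces $G$ by a concave function $\hat G\ge G$. Since $E[S]=q$, Jensen's inequality and (7) bound the calendar's revenue by

$$E[\Lambda\hat G(S/\Lambda)]\le q\sum_i\pi_i\frac{\hat G(x_i)}{x_i}\le cq\sum_i\pi_i\frac{r(x_i)}{x_i}.$$

Hence, for every $q$,

$$J^C\le cqB. \tag{8}$$

*Step 3: a learning policy.* Post $p^*$ until time $q^{-1/2}$. If $\Lambda=q/x_i$, demand in this period is Poisson with mean $\sqrt q\,x^*/x_i$. Choose the index $j$ whose mean is closest to the observed sales, and post $P(x_j)$ thereafter.

The $x_i$ are fixed and distinct. By Chebyshev's inequality, with probability tending to one as $q\to\infty$, we have $j=i$ and only $O(\sqrt q)$ units have been sold. The remaining demand is then Poisson with mean $q-\sqrt q$. So $q-o(q)$ units are sold in expectation at price $P(x_i)$, and $J^*\ge(1-o(1))qB$. Together with (8), this proves the claim. ■

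**Proof of Theorem 5.** Fix $c\in(0,1)$ and put $b=1/c-1$. We show that

$$\mathcal T(c)\le c+\frac{c\,e^{-1-b}}{b}. \tag{9}$$

Let $\bar v\le\infty$ be the upper end of the support. Let $h$ be the right derivative of $-\ln\alpha$ on $I=[p^*,\bar v)$. It is nondecreasing and right-continuous. Optimality of $p^*$ gives $p^*h(p^*)\ge1$, so $ph(p)\ge1$ on $I$.

Adopt the convention $h(p^*-)=1/p^*$. The second derivative of $\varphi$ is then the measure $(dh+h^2dp)/\alpha(p)$ on $I$, including any atom at $p^*$. Thus, for $0\le y<\bar v$,

$$\varphi(y)=\frac y{r^*}+\int_I(y-p)^+\,\frac{dh+h^2dp}{\alpha(p)}.$$

Substitute $y=cr'(x)$ and integrate over $x$. This gives

$$\mathcal T(c)=c+c\int_IM(p/c)\,\frac{dh+h^2dp}{\alpha(p)},$$

where

$$M(z)=\int_0^{x^*}(r'(x)-z)^+dx=\max_{0\le x\le x^*}\{r(x)-zx\}\le\sup_{u\ge z}\,(u-z)\alpha(u).$$

Convexity of $-\ln\alpha$ gives $\alpha(u)\le\alpha(p)e^{-h(p)(u-p)}$. Maximizing over $u$,

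$$M(p/c)\le\frac{\alpha(p)}{h(p)}\,e^{-1-b\,ph(p)}.$$

Let $\xi(p)=ph(p)$. This function is nondecreasing and right-continuous, with $\xi(p^*-)=1$. Since $1/h\le p$, we have

$$\frac{dh}{h}+h\,dp\le p\,dh+h\,dp=d\xi.$$

Consequently,

$$\mathcal T(c)\le c+\frac ce\int_Ie^{-b\xi(p)}\,d\xi(p)\le c+\frac ce\int_1^\infty e^{-bz}\,dz.$$

The last inequality remains valid at jumps of $\xi$, because the decreasing integrand is evaluated at the upper end of each jump. This proves (9).

The right side of (9) is at most one exactly when $b^2e^{1+b}\ge1$, that is, when $c\le c^\circ$. Hence $c_\alpha\ge c^\circ$.

For $\alpha(p)=e^{-p}$ we have $h\equiv1$, $dh=0$ and $M(z)=e^{-1-z}$. Every step above is then an equality, so $c_\alpha=c^\circ$.

It remains to identify the calendar. Put $c=c^\circ$ and $y=r'(x)=-1-\ln x$. The construction in Lemma 2 posts a price $p\ge1$ at time

$$s=\int_{p/c}^\infty e^{cy}e^{-1-y}\,dy=\frac{e^{-1-\beta p}}{1-c}=s_0\,e^{-\beta(p-1)}.$$

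It posts the price 1 after time $s_0$. This is (1). ■

**Proof of Proposition 6.** Suppose (6) holds. Since $r'\le P$ on $(0,x^*)$ and $\varphi\le1/\alpha$,

$$\mathcal T(\varepsilon)\le\int_0^1\frac{dx}{\alpha(\varepsilon P(x))}=E[1/\alpha(\varepsilon v)]<\infty.$$

Convexity gives $\mathcal T(t\varepsilon)\le t\,\mathcal T(\varepsilon)$ for $0\le t\le1$, so $c_\alpha>0$.

Conversely, let $\varepsilon=c_\alpha>0$, so that $\mathcal T(\varepsilon)\le1$. For small $x$, define $x^-<x<x^+<x^*$ by $r(x^-)=r(x)/2$ and $r(x^+)=2r(x)$. Comparing derivatives with chords gives

$$r'(x)\ge P(x^+)/2,\qquad r'(u)\ge P(x)/2\quad\text{for }u\le x^-.$$

Suppose that $\varepsilon P(x)/2\ge P(x^+)$. The ratio $\varphi(p)/p$ is nondecreasing and equals $1/r(x^+)$ at $p=P(x^+)$. Therefore

$$\int_0^{x^-}\varphi(\varepsilon r'(u))\,du\ge\frac{\varepsilon\,r(x^-)}{r(x^+)}=\frac\varepsilon4.$$

This is impossible for sufficiently small $x$, since $\varphi(\varepsilon r')$ is integrable. Hence $r'(x)\ge P(x^+)/2>\varepsilon P(x)/4$ for all small $x$.

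Since $1/\alpha\le\varphi+1/x^*$, it follows that $1/\alpha(\varepsilon^2P(x)/4)$ is integrable near zero. Elsewhere it is at most $1/x$. So (6) holds with $\varepsilon^2/4$ in place of $\varepsilon$.

The lower bound on $J^*/V$ follows from Theorem 4. The upper bound is trivial if $c_\alpha=1$. Otherwise, take $c\in(c_\alpha,1)$ and the prior used in (8), with $q=1$. Then $J^*=J^C\le cB$. A seller who knows that $\Lambda=1/x_i$ can post $P(x_i)$ and sell with probability $1-1/e$. Thus $V\ge(1-1/e)B$. Now let $c\downarrow c_\alpha$. ■

**Proof of Proposition 7.** Since $J^\circ\ge c^\circ V$, it suffices to compare with $V$. With one unit and a known expected number $z$ of remaining visits, the optimal price is $\ln(e+z)$ and the optimal revenue is $\ln(1+z/e)$ (Gallego and van Ryzin 1994; Aviv and Pazgal 2005, Proposition 2).

(i) Before the sale, the posterior mean is at most $R$. Both policies therefore charge at most $\ln(e+R)$. The probability that anyone visits is

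$$1-(1+R/m)^{-m}\le m\ln(1+R/m).$$

So both revenues are $O(m\ln(1/m))$.

On $[e,R/m]$, the prior density is at least $\theta^m/(e\,\Gamma(m)\lambda)$, which exceeds $m/(3\lambda)$ for small $m$. Hence

$$V\ge\int_e^{R/m}(\ln\lambda-1)\frac{m}{3\lambda}\,d\lambda=\frac m6\ln^2\frac{R}{em}.$$

Both ratios therefore tend to zero.

(ii) Let $\Lambda=e^j$ with probability $j^{-2}/Z$ for $j=1,\dots,K$, where $1\le Z\le2$. Then $V\ge\frac12\sum_{j\le K}(j-1)/j^2$, which diverges as $K\to\infty$. A fixed price $p>0$ earns at most

$$p\,E\big[\min\{1,\Lambda e^{-p}\}\big]\le p\sum_{j\ge p/2}j^{-2}+pe^{-p/2}\le5.\qquad■$$

**Proof of Theorem 8.** Write $c=c^\circ$ and fix an equilibrium $\sigma$. Let $x(s)$ now denote the $\nu$-measure of the types who request by time $s$. Let $Q(s)$ be the probability that a request at $s$ is filled.

If $x$ is continuous at $s$, then $Q(s)=w(x(s))/R$. At a jump, $Q(s)$ is the average of $w/R$ over $[x(s-),x(s)]$. In either case $Q(s)>0$, so a type who requests at $s$ has $v\ge p^\circ(s)$. Every type with $v>1$ requests at some time, and hence $x(1)=1/e$.

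*Step 1: $x$ is continuous.* Suppose it jumps at $s$. Some type with $t<s$ and $v>p^\circ(s)$ then requests at $s$. Any earlier request is filled with probability at least $w(x(s-))/R>Q(s)$. Since $p^\circ$ is continuous, she gains by requesting slightly earlier, a contradiction.

*Step 2: a type $(t,v)$ who requests at $s$ has $v\ge c\ln(1/x(s))$.* Let $\bar s$ be the last time with $x(\bar s)=x(s)$. For $s'>\bar s$ we have $Q(s')<Q(s)$ and

$$(v-p^\circ(s))Q(s)\ge(v-p^\circ(s'))Q(s').$$

This inequality becomes strict when $v$ is replaced by any $v'>v$. So every type $(t',v')$ with $t'\le s$ and $v'>v$ requests by time $\bar s$. It follows that $x(s)\ge se^{-v}$.

We now have both $v\ge p^\circ(s)$ and $v\ge\ln(s/x(s))$. Average these with the weights $c\beta$ and $c$, which sum to one:

$$v\ge c\beta\Big(1+\frac1\beta\ln\frac{s_0}s\Big)+c\ln\frac s{x(s)}=c\ln\frac{s_0e^\beta}{x(s)}.$$

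Finally, $s_0e^\beta=(1+\beta)/(e\beta)>1$, because $\beta<1/2$.

*Step 3: revenue.* Let $Q_t(v)$ be the equilibrium probability that type $(t,v)$ is served. Her equilibrium payoff is a supremum of affine functions of $v$. It vanishes at $v=0$ and has $Q_t(v)$ as a subgradient. Hence $Q_t$ is nondecreasing, and her expected payment is $vQ_t(v)-\int_0^vQ_t$. Integrating as in Myerson (1981), the seller's expected revenue is

$$R\int(v-1)\,Q_t(v)\,d\nu.$$

Let $A_z$ be the set of requesting types with $x(\sigma(t,v))\le z$, and put

$$\tilde G(z)=\int_{A_z}(v-1)\,d\nu.$$

Requesting types have $RQ_t(v)=w(x(\sigma(t,v)))$. By the definition of $w$ and Tonelli's theorem, revenue equals $E[\Lambda\tilde G(S/\Lambda)]$. In view of (3), it remains to show that $\tilde G\ge cr$.

Let $0<z\le1/e$. Continuity of $x$ gives $\nu(A_z)=z$. Since $A_z=\{RQ_t(v)\ge w(z)\}$, its section at each $t$ is empty or a half-line with lower endpoint $\ell(t)$. Step 2 gives $\ell(t)\ge c\ln(1/z)$. Integrating over the nonempty sections,

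$$\tilde G(z)=\int\ell(t)e^{-\ell(t)}\,dt\ge c\ln(1/z)\,\nu(A_z)=c\,r(z).$$

Both $\tilde G$ and $r$ are constant for $z\ge1/e$. This proves the guarantee.

*Step 4: existence for Gamma priors.* The function $w(e^z)/R$ is the survival function of $\ln S-\ln\tilde\Lambda$, where $\tilde\Lambda$ is an independent Gamma variable with shape $m+1$ and rate $\theta$. The logarithm of a Gamma variable has a log-concave density, and log-concavity is preserved by convolution and by taking tails. Therefore, with $\eta=-w'/w>0$, the function $x\eta(x)$ is nondecreasing.

Put $x_0=s_0/e$. For $0<x\le x_0$, define

$$\delta(x)=\int_x^{x_0}\Big(\frac{w(u)}{w(x)}\Big)^{1/c}\frac{du}u,\qquad
s(x)=s_0\Big(\frac{x\,e^{\delta(x)}}{x_0}\Big)^{c\beta},\qquad
y(x)=\ln\frac{s(x)}x.$$

Differentiation gives $\delta'=\eta\delta/c-1/x$, and so $(\ln s)'=\beta\eta\delta$. Thus $s(x)$ increases to $s(x_0)=s_0$. Substituting into (1),

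$$y(x)-p^\circ(s(x))=\delta(x),\qquad\frac d{dx}\,p^\circ(s(x))=-\eta(x)\delta(x).$$

Monotonicity of $x\eta(x)$ gives $w(u)/w(x)\le(u/x)^{-x\eta(x)}$ for $u\ge x$, and therefore $\delta\le c/(x\eta)$. Hence $y'\le(c\beta-1)/x=-c/x$, so $y$ decreases from $\infty$ to $y(x_0)=1$.

Let types with $v\le1$ make no request. Let the others request at $\max\{t,\tau(v)\}$, where $\tau(v)=s(y^{-1}(v))$. The measure of types who request by time $s(x)$ is $s(x)e^{-y(x)}=x$. A request at that time therefore pays $(v-p^\circ(s(x)))\,w(x)/R$, whose derivative in $x$ is

$$(v-y(x))\,w'(x)/R.$$

Fix $v>1$. Before time $s(0+)$ service is certain and the price falls, so the payoff increases. After $s_0$ the price is constant and $Q$ falls, so the payoff decreases. In between, the derivative above changes sign only at $y(x)=v$. The payoff thus increases up to $\tau(v)$ and decreases afterwards, and it is positive at time 1. So $\max\{t,\tau(v)\}$ is a best response. Types with $v\le1$ cannot obtain a positive payoff. The proposed rule is an equilibrium. ■
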